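\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the condition number estimate for two-level overlapping Schwarz methods with penalized energy-minimizing coarse spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-level overlapping Schwarz (TL-OS) methods with localized energy-minimizing coarse spaces are usually analyzed by comparing each local basis function with a global one. This takes a decay estimate, a truncation estimate, a summation estimate and a stable lifting of the auxiliary space. In this paper we replace these four steps by one interior estimate and one identity. We obtain a short proof of the condition number estimate of Lu, Wang, Shu and Peng for Hermitian positive definite systems, in which the coarse basis solves penalized problems on patches. The proof needs only their three assumptions (on the partition of unity, the interpolation operator and a Poincar\'e constant) and the locality properties that they also use. The constants are explicit, and the localization term has one power of the eigenvalue threshold fewer. A one-dimensional elliptic example shows that the same estimate is false for the basis computed without the penalty term.
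\end{abstract}

\section{Introduction}\label{sec:intro}
The convergence of an overlapping Schwarz method for a Hermitian positive definite system depends on its coarse space \cite{TW}. Chung, Efendiev and Leung \cite{CEL} constructed multiscale spaces by selecting eigenfunctions on each subdomain and then minimizing a constrained or penalized energy on a patch of $k$ layers of subdomains. These spaces were used in Schwarz preconditioners for elliptic problems in \cite{GCEL} and \cite{WCK}. Lu, Wang, Shu and Peng \cite{LWSP} extended the analysis of \cite{WCK} to general Hermitian problems. Their main result \cite[Theorem 2.13]{LWSP} concerns the economical preconditioner $B^{-1}_{k,\bar\psi}$, whose coarse basis solves penalized patch problems. Under three assumptions, recalled below, it states that for $k\ge2$
\begin{equation}\label{eq:old}
\kappa(B^{-1}_{k,\bar\psi}A_h)\le C\big(\Lambda+\Lambda^2(2k+1)^dE^{1-k/2}(1+C_p)\big),\qquad
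E=1+\frac1{(\frac32\tilde CM^2+2)C_I(1+\Lambda)}.
\end{equation}
Here $\Lambda$ is the eigenvalue threshold, $M$ bounds the number of overlapping subdomains that meet a given one, and $\tilde C$, $C_I$, $C_p$ are the constants in the assumptions. The factor $(2k+1)^d$ counts the patches that contain a given subdomain, and $C$ depends on $\tilde C$, $C_I$ and $M$.

The proofs in \cite{WCK,LWSP} expand the energy projection of a function in a global basis and transfer its coefficients to the local basis. Four things must then be proved:
\begin{enumerate}
\item[(i)] the global basis functions decay exponentially;
\item[(ii)] each of them is close to its local version;
\item[(iii)] these errors can be summed;
\item[(iv)] the coefficients are bounded, which is deduced from a stable lifting of the auxiliary space.
\end{enumerate}
The most concise form of this argument known to us is due to Ye and Chung \cite[Lemmas 2--5]{YC}, in the setting of multiscale approximation, and it has the same four steps. They also appear in the recent analysis of a hybrid Schwarz method by Xie, Chung and Fu \cite{XCF}. For methods related to the localized orthogonal decomposition \cite{MP}, Kornhuber, Peterseim and Yserentant \cite{KPY} derive localization from the convergence of an auxiliary Schwarz iteration. That approach also compares local functions with global ones.

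In this paper we prove \eqref{eq:old} without a global basis. We take the auxiliary moments of the given function as its coarse coefficients, so that step (iv) is not needed. The error then satisfies the identity \eqref{eq:identity}, in which localization appears only through functions that are harmonic on a patch for the penalized form. One interior estimate for such functions, LEMMA \ref{lem:interior}, replaces steps (i) and (ii). Its right-hand side is already local, so step (iii) is just the Cauchy--Schwarz inequality. Under the hypotheses of \cite{LWSP}, the result is \eqref{eq:old} with $\Lambda$ in place of $\Lambda^2$.

Several ingredients come from earlier work. LEMMAS \ref{lem:spectral} and \ref{lem:schwarz} are the usual spectral and Schwarz arguments \cite{CEL,TW,WCK}, which we prove for completeness. LEMMA \ref{lem:interior} is an iterated Caccioppoli inequality; it uses the cut-off functions of \cite{WCK,LWSP}, and such iterations are familiar from \cite{MP}. Moments are the natural coefficients for exactly constrained bases, as in \cite{O}. Hauck and Peterseim \cite{HP} measure a localization error by testing the source against harmonic functions on the patch. Our contribution is to combine these ideas into a direct argument for the penalized basis.

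Section \ref{sec:theory} defines the preconditioners and contains the whole proof. Section \ref{sec:elliptic} checks the assumptions for linear finite elements and gives the counterexample for the unpenalized basis. Section \ref{sec:conclusion} concludes.

\section{Hermitian variational problem and TL-OS theory}\label{sec:theory}
Let $V_h$ be a finite-dimensional space of real or complex functions on a bounded domain $\Omega\subset\mathbb R^d$. Let $a(\cdot,\cdot)$ be a Hermitian positive definite form on $V_h$, and let $A_h$ be the associated operator. We wish to precondition $A_hu_h=f_h$. All forms are linear in the first argument, and we write $\|v\|_c^2=c(v,v)$ for any Hermitian positive semidefinite form $c$. For a region $D$, the space $V_h(D)$ consists of the functions in $V_h$ that vanish outside $\bar D$.

The framework is that of \cite{LWSP}. Three locality properties are used there without being listed as assumptions. We label them (L1)--(L3) and indicate where they occur.

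\subsection{TL-OS preconditioner}
Let $\{\Omega_i\}_{i=1}^N$ be a partition of $\Omega$ into open subdomains, with open overlapping extensions $\Omega_i'\supset\Omega_i$. Put
\[
\mathcal S^{(i)}=\{j:\Omega_j'\cap\Omega_i'\ne\emptyset\},\qquad M=\max_i|\mathcal S^{(i)}|.
\]
Let $\{\theta_i\}$ be a partition of unity with $0\le\theta_i\le1$ and $\operatorname{supp}\theta_i\subset\bar\Omega_i'$. A \emph{cut-off function} is a sum of distinct $\theta_i$. The forms $a$, $a_i$, $s_i$ and the operator $I_h$ below are defined on $\sum_j\theta_jV_h$, which contains $V_h$.

\begin{itemize}
\item[(L1)] We have $a=\sum_ia_i$, where $a_i$ is Hermitian positive semidefinite and depends only on the restrictions of its arguments to $\Omega_i$ (see \cite[(2.9), (2.48)]{LWSP}).
\end{itemize}

\begin{assumption}\label{as:1}
There are Hermitian positive semidefinite forms $s_i$, depending only on restrictions to $\Omega_i$, and a constant $\tilde C>0$ such that
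\[
\|\theta_jv\|_{a_i}^2\le\tilde C\big(\|v\|_{a_i}^2+\|v\|_{s_i}^2\big),\qquad \|\chi v\|_{s_i}\le\|v\|_{s_i}
\]
for all $v\in V_h$, all $i$, all $j\in\mathcal S^{(i)}$ and all cut-off functions $\chi$.
\end{assumption}

Choose a basis of $V_h|_{\Omega_i}$ that is orthogonal for both $a_i$ and $s_i$. Its members $\phi$ with $\|\phi\|_{s_i}>0$ are eigenfunctions of the local problem $s_i(\phi,\cdot)=\lambda a_i(\phi,\cdot)$, with $\lambda=\|\phi\|_{s_i}^2/\|\phi\|_{a_i}^2\in(0,\infty]$. Fix $\Lambda>1$, and let $\phi_1^{(i)},\dots,\phi_{l_i}^{(i)}$ be those with $\lambda\ge\Lambda$, normalized in $\|\cdot\|_{s_i}$. Define
\[
\pi_iv=\sum_{j=1}^{l_i}s_i(v,\phi_j^{(i)})\phi_j^{(i)},\qquad
b_i(u,v)=a_i(u,v)+s_i(\pi_iu,\pi_iv),\qquad b=\sum_{i=1}^Nb_i .
\]

\begin{lemma}\label{lem:spectral}
For all $v\in V_h$,
\begin{equation}\label{eq:spectral}
\|v\|_{b_i}^2\le\|v\|_{a_i}^2+\|v\|_{s_i}^2\le(1+\Lambda)\|v\|_{b_i}^2 .
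\end{equation}
\end{lemma}
\begin{proof}
Every discarded basis function satisfies $\|\phi\|_{s_i}^2\le\Lambda\|\phi\|_{a_i}^2$. Expanding $v|_{\Omega_i}$ in the basis gives $0\le\|v\|_{s_i}^2-\|\pi_iv\|_{s_i}^2\le\Lambda\|v\|_{a_i}^2$.
\end{proof}

Given a coarse space $U_0\subset V_h$, set $U_j=V_h(\Omega_j')$ for $1\le j\le N$. Let $\Pi_j:U_j\to V_h$ be the inclusion, and let $A_j$ be the operator of $a$ on $U_j$. The TL-OS preconditioner is
\[
B_{U_0}^{-1}=\sum_{j=0}^N\Pi_jA_j^{-1}\Pi_j^*,\qquad\text{so that}\qquad B_{U_0}^{-1}A_h=P:=\sum_{j=0}^NP_j,
\]
where $P_j$ is the $a$-orthogonal projection onto $U_j$. The global coarse space $V_0$ is the $a$-orthogonal complement of
\[
\tilde V=\{v\in V_h:\pi_iv=0,\ i=1,\dots,N\}.
\]

\subsection{Condition number estimate of $B_{U_0}^{-1}A_h$}
We use an interpolation operator $I_h$ with values in $V_h$.
\begin{itemize}
\item[(L2)] $I_h$ is linear, equals the identity on $V_h$, and maps $\theta_jV_h$ into $V_h(\Omega_j')$. If $u$ vanishes on $\Omega_l$, then so does $I_hu$ (see \cite[(2.26), (2.27) and the proof of Lemma 2.10]{LWSP}).
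\end{itemize}

\begin{assumption}\label{as:2}
There is a constant $C_I$ such that
\[
\|I_hu\|_a^2\le C_I\|u\|_a^2,\qquad\sum_l\|I_hu\|_{s_l}^2\le C_I\sum_l\|u\|_{s_l}^2
\]
whenever $u=\chi v$, with $v\in V_h$ and $\chi$ a cut-off function.
\end{assumption}

ASSUMPTIONS \ref{as:1} and \ref{as:2} are the parts of \cite[Assumptions 1 and 2]{LWSP} that we need. They are in force, together with (L1) and (L2), for the rest of this section. Set
\[
C_*=(M+1)\big(4+C_I\tilde CM(1+\Lambda)\big),\qquad K=C_I(\tilde CM^2+1)(1+\Lambda).
\]

\begin{lemma}\label{lem:schwarz}
Let $\gamma\ge1$. If for each $u\in V_h$ there is $u_0\in U_0$ with $\|u-u_0\|_b\le\gamma\|u\|_a$, then $\kappa(B_{U_0}^{-1}A_h)\le C_*\gamma^2$.
\end{lemma}
\begin{proof}
On each $\Omega_l$ at most $M+1$ of the functions $P_ju$ are nonzero. Hence
\[
\|Pu\|_a^2\le(M+1)\sum_{j=0}^N\|P_ju\|_a^2=(M+1)\,a(Pu,u),
\]
and $\lambda_{\max}(P)\le M+1$.

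Put $w=u-u_0$ and $u_j=I_h(\theta_jw)\in U_j$ for $j\ge1$, so that $u=\sum_{j=0}^Nu_j$. We have $\|u_0\|_a\le2\gamma\|u\|_a$. The two assumptions and \eqref{eq:spectral} give
\[
\sum_{j=1}^N\|u_j\|_a^2\le C_I\sum_l\sum_{j\in\mathcal S^{(l)}}\|\theta_jw\|_{a_l}^2\le C_I\tilde CM(1+\Lambda)\|w\|_b^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\|u\|_a^4=\Big|\sum_{j=0}^Na(P_ju,u_j)\Big|^2\le a(Pu,u)\sum_{j=0}^N\|u_j\|_a^2\le\frac{C_*\gamma^2}{M+1}\,a(Pu,u)\,\|u\|_a^2 .
\]
Thus $\lambda_{\min}(P)\ge(M+1)/(C_*\gamma^2)$.
\end{proof}

If $u_0$ is the $a$-orthogonal projection of $u$ onto $V_0$, then $u-u_0\in\tilde V$, and so $\|u-u_0\|_b=\|u-u_0\|_a\le\|u\|_a$. Taking $\gamma=1$, we recover \cite[Theorem 2.6]{LWSP}.

\begin{theorem}\label{thm:global}
Under (L1), (L2) and ASSUMPTIONS \ref{as:1} and \ref{as:2}, we have $\kappa(B_{V_0}^{-1}A_h)\le C_*$.
\end{theorem}

\subsection{The economical TL-OS preconditioner}
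Let $\Omega_0^{(i)}=\Omega_i$, and obtain the patch $\Omega_{m+1}^{(i)}$ by adding to $\Omega_m^{(i)}$ all neighbours of its subdomains. Being neighbours is a symmetric relation, and the overlap stays within one layer:
\begin{itemize}
\item[(L3)] $\theta_j$ vanishes on every subdomain outside $\Omega_1^{(j)}$ (see \cite[(2.47)]{LWSP}).
\end{itemize}
Fix $k\ge0$, and let $N_k$ be the largest number of patches $\Omega_k^{(i)}$, $1\le i\le N$, that contain the same subdomain. For a Cartesian array of subdomains $N_k\le(2k+1)^d$, which is the count used in \cite{LWSP}.

Define $\bar\psi_{j,k}^{(i)}\in V_h(\Omega_k^{(i)})$ by
\begin{equation}\label{eq:basis}
b(\bar\psi_{j,k}^{(i)},v)=s_i(\phi_j^{(i)},\pi_iv),\qquad\forall v\in V_h(\Omega_k^{(i)}).
\end{equation}
The economical preconditioner $B_{k,\bar\psi}^{-1}$ is $B_{U_0}^{-1}$ with $U_0$ the span of all these functions.

Let $Q_i$ be the $b$-orthogonal projection of $V_h$ onto $V_h(\Omega_k^{(i)})$. The function $v-Q_iv$ is $b$-harmonic on the patch, and we first show that it is small at the centre.

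\begin{lemma}\label{lem:interior}
Under (L1)--(L3) and ASSUMPTIONS \ref{as:1} and \ref{as:2}, every $v\in V_h$ satisfies
\[
\|v-Q_iv\|_{b_i}^2\le(1+K^{-1})^{-\lfloor k/2\rfloor}\sum_{\Omega_l\subset\Omega_k^{(i)}}\|v\|_{b_l}^2 .
\]
\end{lemma}
\begin{proof}
Write $z=v-Q_iv$ and $\|\cdot\|_m^2=\sum_{\Omega_l\subset\Omega_m^{(i)}}\|\cdot\|_{b_l}^2$. For $0\le m\le k-2$, put
\[
\chi=\sum_{\Omega_j\subset\Omega_{m+1}^{(i)}}\theta_j,\qquad y=I_h(\chi z).
\]
By (L3), $\chi=1$ on the subdomains in $\Omega_m^{(i)}$ and $\chi=0$ on those outside $\Omega_{m+2}^{(i)}$. By (L2), $y=z$ on the former and $y=0$ on the latter. At most $M$ terms of $\chi$ are nonzero on any subdomain, so the two assumptions and \eqref{eq:spectral} give
\[
\|y\|_b^2\le C_I\sum_{\Omega_l\subset\Omega_{m+2}^{(i)}}\big(\|\chi z\|_{a_l}^2+\|\chi z\|_{s_l}^2\big)\le K\|z\|_{m+2}^2 .
\]
Since $y\in V_h(\Omega_k^{(i)})$, we have $b(z,y)=0$, and only subdomains in $\Omega_{m+2}^{(i)}$ contribute to this product. By Pythagoras' theorem,
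\[
(1+K^{-1})^2\|z\|_m^2\le\|z+K^{-1}y\|_{m+2}^2=\|z\|_{m+2}^2+K^{-2}\|y\|_b^2\le(1+K^{-1})\|z\|_{m+2}^2 .
\]
Taking $m=0,2,4,\dots$ yields $\|z\|_0^2\le(1+K^{-1})^{-\lfloor k/2\rfloor}\|z\|_k^2$. Finally, $b(z,Q_iv)=0$ gives in the same way $\|z\|_k^2=\|v\|_k^2-\|Q_iv\|_k^2\le\|v\|_k^2$.
\end{proof}

The last hypothesis is \cite[Assumption 3]{LWSP}, with its generic constant absorbed into $C_p$.

\begin{assumption}\label{as:3}
There is a constant $C_p$ such that, for all $u\in V_0$,
\begin{equation}\label{eq:poincare}
\sum_i\|\pi_iu\|_{s_i}^2\le C_p\|u\|_a^2 .
\end{equation}
\end{assumption}

Adding an element of $\tilde V$ to $u\in V_0$ leaves the left side unchanged and does not decrease the right side. Hence \eqref{eq:poincare} holds for all $u\in V_h$.

\begin{theorem}\label{thm:main}
Under (L1)--(L3) and ASSUMPTIONS \ref{as:1}--\ref{as:3}, for every $k\ge0$,
\begin{equation}\label{eq:main}
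\kappa(B_{k,\bar\psi}^{-1}A_h)\le C_*(1+\varepsilon_k)^2,\qquad
\varepsilon_k=\Big(C_pN_k(1+K^{-1})^{-\lfloor k/2\rfloor}\Big)^{1/2}.
\end{equation}
\end{theorem}
\begin{proof}
Given $u\in V_h$, let
\[
g_i=\sum_{j=1}^{l_i}s_i(u,\phi_j^{(i)})\,\bar\psi_{j,k}^{(i)},\qquad u_0=\sum_{i=1}^Ng_i,\qquad w=u-u_0 .
\]
Since $g_i\in V_h(\Omega_k^{(i)})$, equation \eqref{eq:basis} gives $b(g_i,w)=b(g_i,Q_iw)=s_i(\pi_iu,\pi_iQ_iw)$. Subtracting these terms from $b(u,w)$, we obtain
\begin{equation}\label{eq:identity}
\|w\|_b^2=a(u,w)+\sum_{i=1}^Ns_i\big(\pi_iu,\pi_i(w-Q_iw)\big).
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:poincare} and LEMMA \ref{lem:interior}, the last sum has modulus at most
\[
\Big(\sum_i\|\pi_iu\|_{s_i}^2\Big)^{1/2}\Big(\sum_i\|w-Q_iw\|_{b_i}^2\Big)^{1/2}\le\varepsilon_k\|u\|_a\|w\|_b .
\]
Also $|a(u,w)|\le\|u\|_a\|w\|_b$. Thus $\|w\|_b\le(1+\varepsilon_k)\|u\|_a$, and LEMMA \ref{lem:schwarz} applies.
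\end{proof}

We can now read off \cite[Theorem 2.13 and Corollary 2.14]{LWSP}.

\begin{corollary}\label{cor}
Suppose that the hypotheses of THEOREM \ref{thm:main} hold and that $N_k\le(2k+1)^d$. With $E$ as in \eqref{eq:old},
\[
\kappa(B_{k,\bar\psi}^{-1}A_h)\le8M(2+C_I\tilde CM)\,\Lambda\,\big(1+(2k+1)^dE^{1-k/2}C_p\big).
\]
In particular, \eqref{eq:old} holds. Moreover, there is a constant $C$, depending only on $K$ and $d$, such that the condition number is at most $2C_*(1+CC_p)$ for every $k$, and at most $4C_*$ for $k\ge C\log(2+C_p)$.
\end{corollary}
\begin{proof}
The first bound follows from \eqref{eq:main}, because
\[
C_*\le4M(2+C_I\tilde CM)\Lambda,\qquad(1+\varepsilon_k)^2\le2(1+\varepsilon_k^2),\qquad1+K^{-1}\ge E.
\]
The other two follow from $\varepsilon_k^2\le c_1C_pe^{-c_2k}$, where $c_1,c_2>0$ depend only on $K$ and $d$.
\end{proof}

\begin{remark}
Step (iv) of the introduction rests on \cite[Lemma 2.11]{LWSP}. The proof of that lemma takes a function of $V_h$ that equals a prescribed auxiliary function on each $\bar\Omega_i$. In a continuous finite element space, such a function exists only if the prescribed functions agree on the interfaces. The proof above needs no lifting, and it does not need the functions $\bar\psi_{j,k}^{(i)}$ to be linearly independent.
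\end{remark}

\section{TL-OS preconditioners for a second order elliptic problem}\label{sec:elliptic}
This section illustrates the scope of THEOREM \ref{thm:main}. It plays no part in the proof.

\subsection{Linear finite elements}\label{sec:fem}
Let $V_h\subset H_0^1(\Omega)$ be the linear finite element space on a shape-regular simplicial mesh that resolves all $\Omega_i$ and $\Omega_i'$. Let the $\theta_j$ be continuous and piecewise linear and satisfy (L3), and let $I_h$ be nodal interpolation. As in \cite{WCK,LWSP}, take
\[
a_i(u,v)=\int_{\Omega_i}\rho\,\nabla u\cdot\nabla v,\qquad s_i(u,v)=\int_{\Omega_i}\sigma uv,\qquad\sigma=\rho\sum_j|\nabla\theta_j|^2,
\]
where $\rho$ is positive and bounded and varies by at most a factor $C_\rho$ on each element.

Properties (L1) and (L2) are immediate, and the product rule gives ASSUMPTION \ref{as:1} with $\tilde C=2$. Each product $\chi v$ is piecewise quadratic. On the quadratic polynomials of a reference element, nodal interpolation is bounded in the $L^2$ norm and, since it preserves constants, in the $H^1$ seminorm. Scaling gives ASSUMPTION \ref{as:2}, with $C_I$ depending only on $C_\rho$, $d$ and the shape regularity. Friedrichs' inequality gives ASSUMPTION \ref{as:3} with
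\begin{equation}\label{eq:Cp}
C_p=(\operatorname{diam}\Omega)^2\,\frac{\sup\sigma}{\inf\rho}.
\end{equation}
Hence THEOREMS \ref{thm:global} and \ref{thm:main} apply.

\subsection{The economical preconditioner without penalty}
A second preconditioner $B_{k,\psi}^{-1}$ is defined in \cite{LWSP} by replacing $b$ with $a$ in \eqref{eq:basis}. An estimate for it is announced in \cite[Remark 2.15]{LWSP}, but is neither stated nor proved. We show that it cannot be \eqref{eq:old} or \eqref{eq:main}.

For $k\ge1$, let $n=2k+1$ and $N=n^5$. In subsection \ref{sec:fem}, take $\Omega=(0,N)$, $\Omega_i=(i-1,i)$, $\rho=1$ and mesh size $1/2$, and extend each subdomain by one element on each side. Let $\theta_i$ be the hat functions associated with the midpoints $x_i=i-1/2$, continued as constants on the first and last elements. Fix any $\Lambda>1$.

The constants $\tilde C$, $C_I$ and $M$ do not depend on $k$. Also $N_k\le n$, and \eqref{eq:Cp} gives $C_p=2n^{10}$. The right-hand sides of \eqref{eq:old} and \eqref{eq:main} therefore stay bounded as $k\to\infty$.

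\begin{proposition}
For this family of problems, $\kappa(B_{k,\psi}^{-1}A_h)\ge ck^2$ with an absolute constant $c>0$.
\end{proposition}
\begin{proof}
We have $\sigma=2$, except on the first and last elements, where $\sigma=0$. By the Poincar\'e inequalities on a unit interval, all finite local eigenvalues are at most $8/\pi^2<1$. So only the constants on the subdomains with $1<i<N$ are selected. After scaling, the corresponding coarse functions $\psi_i\in V_h(\Omega_k^{(i)})$ satisfy $a(\psi_i,v)=\int_{\Omega_i}v$ for $v\in V_h(\Omega_k^{(i)})$. Let $L_iv$ be the affine function that agrees with $v$ at the two ends of the patch. Since $\int\psi_i'=0$,
\begin{equation}\label{eq:psi}
a(\psi_i,v)=\int_{\Omega_i}(v-L_iv),\qquad\forall v\in V_h .
\end{equation}

Let $\beta_j\in V_h$ be the nodal basis function at $x_j$. It vanishes at the integers, so $a(\psi_i,\beta_j)=\delta_{ij}/2$, while $a(\beta_i,\beta_j)=4\delta_{ij}$. Testing $\sum c_i\psi_i$ against $\sum c_i\beta_i$ gives $\sum c_i^2\le16\|\sum c_i\psi_i\|_a^2$. We apply this to $P_0v=\sum c_i\psi_i$ and use $\|P_0v\|_a^2=\sum c_i\,a(\psi_i,v)$ to get
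\begin{equation}\label{eq:P0}
\|P_0v\|_a^2\le16\sum_ia(\psi_i,v)^2 .
\end{equation}

Now let $v$ be the nodal interpolant of $\sin(4\pi x/n)$. Summing over the elements gives
\[
\|v\|_a^2=8N\sin^2(\pi/n)\ge32n^3.
\]
For $k<i\le N-k$, the ends $x_i\pm n/2$ of the patch lie one period away from $x_i$. Then $L_iv$ is the constant $v(x_i)$, and \eqref{eq:psi} becomes
\[
a(\psi_i,v)=\tfrac14\big(v(i-1)-2v(x_i)+v(i)\big)=O(n^{-2}).
\]
There are at most $2k$ other indices, and for them $|a(\psi_i,v)|\le2$. By \eqref{eq:P0}, $\|P_0v\|_a^2=O(Nn^{-4}+k)=O(n)$.

For $j\ge1$, the derivative of every function in $U_j$ has mean zero. Hence
\[
\|P_jv\|_a\le\min_{t\in\mathbb R}\|v'-t\|_{L^2(\Omega_j')}=O(n^{-2}).
\]
Altogether $a(Pv,v)=\sum_{j=0}^N\|P_jv\|_a^2=O(n)$, so $\lambda_{\min}(P)=O(n^{-2})$. Since $P$ is a nonzero sum of orthogonal projections, $\lambda_{\max}(P)\ge1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
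Under the assumptions and locality properties of \cite{LWSP}, we have derived the condition number estimate for $B_{k,\bar\psi}^{-1}$ from the standard Schwarz argument, one interior estimate and the identity \eqref{eq:identity}. The proof uses neither a global basis nor a lifting, and it saves a factor $\Lambda$ in the localization term. The penalty term makes the local energy control the auxiliary norm, through \eqref{eq:spectral}. When it is dropped from the patch problems, the same estimate fails already in one dimension.

\end{document}
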